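# A Direct Proof of Subsequential Convergence for Alternating Projection in Tight Frame Design

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tropp, Dhillon, Heath and Strohmer analyzed alternating projection between two closed sets of matrices, one of them bounded. Their global convergence theorem says that the iterates have accumulation points, and that each of these is a pair of mutually nearest matrices. This note proves the theorem in full by taking limits in the two inequalities that define the algorithm. The proof uses neither point-to-set maps nor continuity of the distance to a set.**

Their stronger results on frames follow once uniqueness of nearest points is checked at the accumulation points alone. For prescribed positive column norms, this check requires no estimates and no hypothesis on the starting matrix. Equiangular frames and frames with bounded peak-to-average-power ratio are treated under the assumption that some pair of iterates is sufficiently close. In each case the iterates either converge or accumulate on a continuum of fixed points. The second alternative is not excluded.

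***Index Terms*— Alternating projection, tight frames, matrix nearness problems, fixed points**

## I. Introduction

A tight frame is a matrix whose rows are orthogonal and have a common length. Applications often ask for more, such as columns with given norms or with small inner products. Tropp, Dhillon, Heath and Strohmer [1] proposed to meet both demands by moving repeatedly to the nearest tight frame and then to the nearest structured matrix. The tight frames do not form a convex set, so nearest points can fail to be unique. How much theory does it take to describe the limits of this process?

### A. Contributions

The main theorem of [1] is its global convergence theorem [1, Thms. 4 and 16], restated below as Theorem 1. We prove it, with the same hypotheses and conclusions, by fixing a competitor in each nearness problem and passing to the limit. The proof occupies a few lines of Appendix I-A and depends on no other result in this note.

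The stronger conclusions of [1] require unique nearest points. We ask for uniqueness only at accumulation points (Theorem 2). There it is easy to verify, because each matrix of the pair is already known to be nearest to the other. This has three consequences.

- The theorem on prescribed column norms [1, Thm. 6] reduces to two matrix equations. Its assumption that the starting matrix has full rank and nonzero columns disappears.
- The local theorem on equiangular frames [1, Thm. 9] follows with the same distance threshold.
- An analogous local theorem holds under a bound on the peak-to-average-power ratio (PAR). For this constraint, the only convergence result in [1] is the global one.

### B. Previous Work

The proof in [1] reduces to compact sets, shows that the algorithm is a closed point-to-set map by a theorem of Dantzig, Folkman and Shapiro, and then invokes Zangwill's convergence theorem. The stronger results add a theorem of Meyer [2]. For column norms they also need uniform bounds along the whole orbit, obtained with the Courant–Fischer and Wielandt–Hoffman theorems [1, Prop. 23].

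The shortest earlier argument that we know is a sketch by the same authors for two particular compact sets [3, Thm. 5]. It uses compactness, monotonicity and continuity of the distance to a set, and it refers to [1] for details. To complete it, one proves that this distance is Lipschitz and traps the distance from each second iterate to the first set between consecutive step lengths. Our proof keeps compactness and monotonicity and needs no information about the distance functions. For Theorem 1 alone, the saving over the completed sketch is small. The larger saving comes in the stronger results, which the sketch does not address.

Several ingredients are borrowed. Taking limits against a fixed competitor is a standard device in block coordinate descent [4], [5]. Noll records a closely related property of accumulation points without proof [6, Sec. 2]. The proof of Theorem 2 specializes arguments of Meyer [2] and Ostrowski [7], and a dichotomy of the same kind appears in Combettes and Trussell [8]. Propositions 1–3 are known and are used in [1]; we reprove them for completeness.

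Zhu and Li [9] and Noll [6] obtain convergence of the entire sequence under additional hypotheses, and [9] applies this to frame design. That stronger conclusion rests on Łojasiewicz-type inequalities, and we do not recover it.

### C. Outline

Section II fixes notation. Section III describes the algorithm and states the general theorems. Sections IV–VI treat the three structural constraints, and Section VII discusses the hypotheses. The convergence proofs are collected in Appendix I.

## II. Tight Frames

Matrices are complex, and $\|\cdot\|$ denotes the Frobenius norm of a matrix or the Euclidean norm of a vector. The columns of $X$ are written $x_n$. Fix $1\le d\le N$ and $\alpha>0$. The $\alpha$-tight frames and their Gram matrices form the compact sets

$$\mathscr X_\alpha=\{X\in\mathbb C^{d\times N}: XX^*=\alpha I_d\},$$

$$\mathscr G_\alpha=\{\alpha Q: Q\in\mathbb C^{N\times N}\text{ is an orthogonal projector of rank } d\}.$$

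In particular, a tight frame has full rank $d$.

## III. Design via Alternating Projections

### A. The Algorithm

A *projection* of a matrix $M$ onto a nonempty closed set $\mathscr Y$ is any point of $\mathscr Y$ that attains

$$\operatorname{dist}(M,\mathscr Y)=\inf_{Y\in\mathscr Y}\|Y-M\|.$$

Let $\mathscr Y$ and $\mathscr Z$ be nonempty closed sets of matrices of the same size. From an arbitrary matrix $Y_0$, *alternating projection* chooses

$$Z_j\in\arg\min_{Z\in\mathscr Z}\|Y_j-Z\|,\qquad Y_{j+1}\in\arg\min_{Y\in\mathscr Y}\|Y-Z_j\| \tag{1}$$

for $j=0,1,2,\dots$. Ties may be broken in any manner. The iterate $(Y_j,Z_j)$ lies in $\mathscr Y\times\mathscr Z$ for every $j\ge1$, and also for $j=0$ if $Y_0\in\mathscr Y$.

A pair in $\mathscr Y\times\mathscr Z$ is *mutually nearest* if each member is a projection of the other. It is a *fixed point* if each member is the only projection of the other. An iteration started at a fixed point must stay there.

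### B. Nearest Tight Frames

The next two facts are needed only for the applications to frames.

*Proposition 1:* Let $S\in\mathbb C^{d\times N}$ have rank $d$, and put $P=(SS^*/\alpha)^{1/2}$. Then $X=P^{-1}S$ is the only projection of $S$ onto $\mathscr X_\alpha$.

*Proof:* The matrix $P$ is positive definite, and $XX^*=\alpha I_d$. For $W\in\mathscr X_\alpha$, the relations $WW^*=XX^*$ and $S=PX$ give

$$\|S-W\|^2-\|S-X\|^2=2\operatorname{Re}\operatorname{Tr}\big(PX(X-W)^*\big)=\|P^{1/2}(X-W)\|^2.$$

This is positive unless $W=X$. ∎

*Proposition 2:* A Hermitian matrix $H$ with $\operatorname{dist}(H,\mathscr G_\alpha)<\alpha/\sqrt2$ has only one projection onto $\mathscr G_\alpha$.

*Proof:* If $d=N$, the set is a single point. Otherwise, use unitary invariance to make $H$ diagonal, with entries $\lambda_1\ge\dots\ge\lambda_N$. For an orthogonal projector $Q$ of rank $d$,

$$\|H-\alpha Q\|^2=\|H\|^2+\alpha^2d-2\alpha\sum_n\lambda_nq_{nn}.$$

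The numbers $q_{nn}$ lie in $[0,1]$ and sum to $d$, so $Q=I_d\oplus0$ is a minimizer. If $\lambda_d=\lambda_{d+1}$, the minimum is at least $(\lambda_d-\alpha)^2+\lambda_d^2\ge\alpha^2/2$, contrary to hypothesis. Hence $\lambda_d>\lambda_{d+1}$, and every minimizer has the same diagonal as $I_d\oplus0$. Its other entries vanish because $\|Q\|^2=d$. ∎

### C. Basic Convergence Results

Here is the main theorem of [1].

***Theorem 1 (Global Convergence):*** Let $\mathscr Y$ and $\mathscr Z$ be nonempty and closed, with at least one of them bounded. Every sequence $\{(Y_j,Z_j)\}$ generated by (1) is bounded and has an accumulation point. Each accumulation point $(\overline Y,\overline Z)$ satisfies

- $(\overline Y,\overline Z)\in\mathscr Y\times\mathscr Z$;
- $\|\overline Y-\overline Z\|=\lim_{j\to\infty}\|Y_j-Z_j\|$;
- $\|\overline Y-\overline Z\|=\operatorname{dist}(\overline Y,\mathscr Z)=\operatorname{dist}(\overline Z,\mathscr Y)$, so the pair is mutually nearest.

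*Proof:* See Appendix I-A. ∎

***Theorem 2 (Uniqueness at the Limit):*** In the setting of Theorem 1, suppose that for every accumulation point $(\overline Y,\overline Z)$, the projection of $\overline Y$ onto $\mathscr Z$ and the projection of $\overline Z$ onto $\mathscr Y$ are unique. Then

- every accumulation point is a fixed point;
- $\|Y_{j+1}-Y_j\|\to0$ and $\|Z_{j+1}-Z_j\|\to0$;
- either both component sequences converge, or the accumulation points form a continuum, that is, a compact connected set with more than one point.

*Proof:* See Appendix I-B. ∎

The corresponding statement [1, Thm. 19] assumes uniqueness at the iterates. Section VII-A shows that this assumption, read literally, is insufficient.

## IV. Prescribed Column Norms

### A. Constraint Sets and Nearness Problems

Given positive numbers $c_1,\dots,c_N$, put $\alpha=\sum_nc_n/d$ and

$$\mathscr S=\{S\in\mathbb C^{d\times N}:\|s_n\|^2=c_n\text{ for all }n\}.$$

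*Proposition 3:* A matrix $S\in\mathscr S$ is a projection of $X$ onto $\mathscr S$ exactly when $X=SD$ for a nonnegative diagonal matrix $D$. The projection is unique if $X$ has no zero column.

*Proof:* The problem separates by columns, and

$$\|s_n-x_n\|^2=c_n+\|x_n\|^2-2\operatorname{Re}\langle s_n,x_n\rangle.$$

By the Cauchy–Schwarz inequality, $s_n$ is optimal exactly when $x_n$ is a nonnegative multiple of it. This determines $s_n$ if $x_n\neq0$. ∎

### B. Convergence Results

***Theorem 3:*** Run alternating projection between $\mathscr S$ and $\mathscr X_\alpha$ from any starting matrix. All conclusions of Theorems 1 and 2 hold. At every accumulation point $(\overline S,\overline X)$, both matrices have full rank and nonzero columns.

*Proof:* See Appendix I-C. ∎

## V. Equiangular Tight Frames

### A. Constraint Sets and Nearness Problems

Let $N\ge2$, $\alpha=N/d$ and $\mu=\sqrt{(N-d)/(d(N-1))}$. The structural constraint on the Gram matrix is

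$$\mathscr H_\mu=\{H\in\mathbb C^{N\times N}:H=H^*,\ h_{nn}=1,\ |h_{mn}|\le\mu\text{ for }m\ne n\}.$$

This set is compact and convex. Projections onto it are unique, since the midpoint of two distinct projections would be strictly nearer.

### B. Convergence Results

***Theorem 4:*** Run alternating projection between $\mathscr G_\alpha$ and $\mathscr H_\mu$. If some iterate $(G_J,H_J)\in\mathscr G_\alpha\times\mathscr H_\mu$ satisfies $\|G_J-H_J\|<N/(d\sqrt2)$, then all conclusions of Theorems 1 and 2 hold.

*Proof:* See Appendix I-D. ∎

## VI. Peak-to-Average-Power Ratio

### A. Constraint Sets and Nearness Problems

Take $c_n$ and $\alpha$ as in Section IV, and fix $\rho\in[1,d]$. The vectors with squared norm $c>0$ and PAR at most $\rho$ form the nonempty compact set

$$\mathscr V_c=\{s\in\mathbb C^d:\|s\|^2=c,\ |s_m|^2\le\rho c/d\text{ for all }m\}.$$

Let $\mathscr S_\rho$ consist of the matrices whose $n$-th column lies in $\mathscr V_{c_n}$ for each $n$. Let $\kappa$ be the largest integer strictly less than $d/\rho$, and put $\eta=1-\kappa\rho/d\in(0,1]$.

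*Proposition 4:* If $\operatorname{dist}(x,\mathscr V_c)^2<\eta c$, then $x$ has only one projection onto $\mathscr V_c$.

*Proof:* Put $\delta=\sqrt{\rho c/d}$, and suppose that $s\neq s'$ are both projections. Each maximizes $\operatorname{Re}\langle\cdot,x\rangle$ over $\mathscr V_c$. Their midpoint $u$ gives the same value, while $\|u\|^2<c$ and $|u_m|\le\delta$.

Let $v(t)$ have entries of modulus $(1-t)|u_m|+t\delta$, with the phase of $x_m$ when $x_m\neq0$. Since $\|v(0)\|^2<c\le\|v(1)\|^2$, we have $v(t)\in\mathscr V_c$ for some $t\in(0,1]$. Maximality yields

$$0\ge\operatorname{Re}\langle v(t)-u,x\rangle\ge t\sum_m(\delta-|u_m|)\,|x_m|.$$

Thus $|u_m|=\delta$, and therefore $|s_m|=\delta$, whenever $x_m\ne0$. If there are $k$ such indices, then $k\delta^2\le\|u\|^2<c$, so $k\le\kappa$. The remaining coordinates give $\|s-x\|^2\ge c-k\delta^2\ge\eta c$, a contradiction. ∎

### B. Convergence Results

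***Theorem 5:*** Run alternating projection between $\mathscr S_\rho$ and $\mathscr X_\alpha$. If some iterate $(S_J,X_J)\in\mathscr S_\rho\times\mathscr X_\alpha$ satisfies $\|S_J-X_J\|^2<\eta\min_nc_n$, then all conclusions of Theorems 1 and 2 hold.

*Proof:* See Appendix I-D. ∎

## VII. Discussion

### A. Where Uniqueness Is Needed

Uniqueness at every iterate does not imply any of the conclusions of Theorem 2. Put $W_k=(\mathrm i^k,2^{-k})\in\mathbb C^2$ for $k\ge0$. Let $\mathscr Y$ and $\mathscr Z$ be the closures of the even-indexed and odd-indexed terms. The squared distance between $(a,s)\in\mathscr Y$ and $(b,t)\in\mathscr Z$ is $2+(s-t)^2$. Hence $W_{k+1}$ is the only projection of $W_k$ onto the opposite set, and the iterates from $W_0$ are $(W_{2j},W_{2j+1})$.

Nevertheless, $\|Y_{j+1}-Y_j\|\ge2$, and there are exactly two accumulation points. Neither is a fixed point, because each of $(\pm1,0)$ has the two projections $(\pm\mathrm i,0)$. So the hypothesis of [1, Thm. 19] must be understood to cover limits of iterates. With that reading, it is a special case of Theorem 2.

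### B. Limitations

The distance hypothesis in Theorem 4 cannot be dropped. If $N>d$, every member of $\mathscr G_\alpha$ is a projection of $I_N$. The iteration may therefore remain at $(\alpha(I_d\oplus0),I_N)$, which is not a fixed point.

For general compact sets, the continuum in Theorem 2 can occur, as Bauschke and Noll have shown [10]. Finally, none of our theorems asserts that an accumulation point realizes the least distance between the two sets.

## Appendix I: Convergence and Fixed Points

### A. Basic Convergence Proof

*Proof of Theorem 1:* Put $r_j=\|Y_j-Z_j\|$. For all $Y\in\mathscr Y$ and $Z\in\mathscr Z$, the rule (1) gives

$$\|Y_j-Z\|\ge r_j,\qquad \|Y-Z_j\|\ge\|Y_{j+1}-Z_j\|\ge r_{j+1}. \tag{2}$$

Taking $Y=Y_j$ for $j\ge1$ shows that $r_1\ge r_2\ge\cdots$, so $r_j$ has a limit $r$. One component sequence is bounded and $r_j$ is bounded. Hence both components are bounded, and an accumulation point exists.

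Any accumulation point $(\overline Y,\overline Z)$ lies in the closed set $\mathscr Y\times\mathscr Z$. Along a subsequence converging to it, with $Y$ and $Z$ held fixed, the definition of $r_j$ and the inequalities (2) give

$$\|\overline Y-\overline Z\|=r,\qquad\|\overline Y-Z\|\ge r,\qquad\|Y-\overline Z\|\ge r.$$

Since $Y$ and $Z$ are arbitrary, these are the remaining assertions. ∎

### B. Stronger Convergence Results

*Proof of Theorem 2:* Each accumulation point is mutually nearest, so uniqueness makes it a fixed point.

Let $(\overline Y,\overline Z,Y',Z')$ be any accumulation point of the bounded sequence $(Y_j,Z_j,Y_{j+1},Z_{j+1})$. Passing to the limit in $\|Y-Z_j\|\ge\|Y_{j+1}-Z_j\|$ shows that $Y'$ is a projection of $\overline Z$. So is $\overline Y$, and thus $Y'=\overline Y$. By Theorem 1, both $Z'$ and $\overline Z$ are projections of this matrix, so $Z'=\overline Z$. The successive differences of $p_j=(Y_j,Z_j)$ are therefore bounded and accumulate only at zero. They must tend to zero.

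The set $L$ of accumulation points of $\{p_j\}$ is compact. Also $\operatorname{dist}(p_j,L)\to0$, since otherwise a subsequence would accumulate outside $L$. If $L$ is a single point, the sequence converges. It remains to see that $L$ is connected. Suppose it splits into two nonempty compact sets at distance $3\varepsilon>0$. Eventually $\operatorname{dist}(p_j,L)<\varepsilon$ and $\|p_{j+1}-p_j\|<\varepsilon$. From then on, the sequence cannot pass between the $\varepsilon$-neighborhoods of the two parts. Yet it visits both infinitely often, a contradiction. ∎

### C. Specified Column Norms

*Proof of Theorem 3:* Let $(\overline S,\overline X)$ be an accumulation point. It is mutually nearest by Theorem 1, so Proposition 3 gives

$$\overline X=\overline S D.$$

Since $\overline X$ has rank $d$, so does $\overline S$. By Proposition 1, the projection of $\overline S$ is unique, and

$$\overline X=P^{-1}\overline S.$$

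Since $\overline S$ has no zero column, neither does $\overline X$. By Proposition 3, the projection of $\overline X$ is unique as well. Theorem 2 now applies. ∎

### D. Local Results

By (2), the distances $r_j$ are nonincreasing from any index $J$ with $Y_J\in\mathscr Y$. Every accumulation point therefore inherits the strict distance bound assumed in Theorem 4 or Theorem 5.

*Proof of Theorem 4:* At an accumulation point, $\|\overline G-\overline H\|<\alpha/\sqrt2$. The projection of $\overline H$ is unique by Proposition 2, and the projection of $\overline G$ is unique by convexity of $\mathscr H_\mu$. Apply Theorem 2. ∎

*Proof of Theorem 5:* At an accumulation point,

$$\|\overline S-\overline X\|^2<\eta\min_nc_n\le\alpha,$$

where the last inequality uses $N\ge d$. Proposition 4, applied to each column, shows that the projection of $\overline X$ is unique. If $v^*\overline S=0$ for a unit vector $v$, then $\|\overline S-\overline X\|^2\ge\|v^*\overline X\|^2=\alpha$, which is impossible. So $\overline S$ has rank $d$, and its projection is unique by Proposition 1. Apply Theorem 2. ∎

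## References

[1] J. A. Tropp, I. S. Dhillon, R. W. Heath Jr., and T. Strohmer, "Designing structured tight frames via an alternating projection method," *IEEE Trans. Inform. Theory*, vol. 51, no. 1, pp. 188–209, 2005. Result numbers refer to the manuscript version, in which the global convergence theorem is Theorem 4.

[2] R. R. Meyer, "Sufficient conditions for the convergence of monotonic mathematical programming algorithms," *J. Comput. System Sci.*, vol. 12, pp. 108–121, 1976.

[3] I. S. Dhillon, R. W. Heath Jr., T. Strohmer, and J. A. Tropp, "Constructing packings in Grassmannian manifolds via alternating projection," *Experimental Math.*, vol. 17, no. 1, pp. 9–35, 2008; arXiv:0709.0535.

[4] L. Grippo and M. Sciandrone, "On the convergence of the block nonlinear Gauss–Seidel method under convex constraints," *Oper. Res. Lett.*, vol. 26, pp. 127–136, 2000.

[5] P. Tseng, "Convergence of a block coordinate descent method for nondifferentiable minimization," *J. Optim. Theory Appl.*, vol. 109, pp. 475–494, 2001.

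[6] D. Noll, "Alternating projections with applications to Gerchberg–Saxton error reduction," arXiv:2104.02161, 2021.

[7] A. M. Ostrowski, *Solution of Equations and Systems of Equations*. New York: Academic Press, 1966.

[8] P. L. Combettes and H. J. Trussell, "Method of successive projections for finding a common point of sets in metric spaces," *J. Optim. Theory Appl.*, vol. 67, no. 3, pp. 487–507, 1990.

[9] Z. Zhu and X. Li, "Convergence analysis of alternating projection method for nonconvex sets," arXiv:1802.03889, 2018.

[10] H. H. Bauschke and D. Noll, "On cluster points of alternating projections," arXiv:1307.2712, 2013.
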